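# How Many Bonus Schedules Does a Large Crowdsourcing Market Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing requester with a fixed budget can post one quality-dependent payment schedule to all $n$ workers, or tailor a schedule to each. We ask what she can achieve with $k$ schedules, each shared by a group of her choice. We use the Bayesian posted-pricing model of Shin, Choi, Yi and Ok, with additive utility, independent workers, and costs that are small relative to the budget. If $k\ge2$ and $k/n\to\kappa<1$, the fraction of the personalized optimum that can be guaranteed tends to exactly $1-(1-\kappa)/e$. Thus $o(n)$ schedules guarantee no more than two. We also find the exact trade-off with extra budget. When quality is graded on a finite scale, we determine the worst-case loss within absolute constant factors, for every scale and every $k$. On the scale $\{1,\dots,m\}$, guaranteeing a fixed loss in $(0,1/e)$ takes $m^{\Theta(\log m)}$ schedules. On the worst scale with $m$ grades, the loss is $(1+o(1))k^{-1/m}/e$ as $m$ and $k^{1/m}$ tend to infinity.

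## 1 Introduction

A requester on a microtask platform usually announces her payment rule before any worker arrives. The rule may combine a base payment with a bonus for quality, and we call the resulting function of quality a *schedule*. Shin, Choi, Yi and Ok [1] compared *common pricing*, which uses one schedule, with *personalized pricing*, which uses one per worker. They named the gap the *Price of Agnosticism*. For additive utility, they showed that a common schedule nearly matches the personalized optimum if it has a larger budget. The budget factor relies on an assumed bound on quality per unit cost.

Many pricings lie between these two extremes. A requester can sort workers into qualification groups and post the task once for each group. Every additional group makes the system harder to run, so it is natural to ask how many are needed. If each group is offered a single number, the usual answer is reassuring: rounding to $k$ price levels loses $O(1/k)$.

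Our main message is that bonus payments change this answer. Two schedules give a good constant guarantee, and improving it takes a very large number of them. The following results are worst-case statements for additive utility, independent workers and large markets.

(a) **Price of Partial Agnosticism.** With $k\ge2$ schedules and $k/n\to\kappa<1$, the best guarantee at equal budget is $1-(1-\kappa)/e$. We obtain the exact guarantee for every budget factor $\gamma\ge1$ (Theorem 1).

(b) **Power of Grading.** For every finite scale of quality grades and every $k$, an explicit product of binomial coefficients determines the loss within absolute constant factors (Theorem 2). A loss of $1/e$ needs only two schedules. Any smaller fixed loss needs a number that grows with the scale (Theorem 3).

(c) **Grading Regimes.** We work out the answer for a single grade, for counts of correct answers, and for the worst scale of a given size. In the last case we find the sharp asymptotic constant (Propositions 1–3).

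Section 2 gives the model, Section 3 states and discusses the results, and Section 4 lists open questions. The proofs are in the Appendix.

### 1.1 Related Work

**Uniform prices under a budget.** The constant $1-1/e$ at the endpoint $\kappa=0$ is known. Feldman, Muthukrishnan, Pál and Stein [2] showed that an advertiser who mixes two uniform bids obtains this fraction of the optimal number of clicks, and that no mixture of uniform bids guarantees more. Anari, Goel and Nikzad [3] obtained the same optimal ratio for prior-free procurement in large markets. Rubinstein and Zhao [4] showed that mixing two prices per unit of utility is instance-optimal among uniform mechanisms. Our two-schedule guarantee adapts the argument of [2].

The impossibility results in these papers concern a designer who cannot use individual information. Our requester knows every worker's distribution and chooses the groups herself, so those results do not apply to her.

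**Posted pricing.** Balkanski and Hartline [5] studied personalized posted prices under a budget. Like [1], we follow their method of meeting the budget in expectation and then using concentration. The linear bonus that we use is the one analyzed in [1].

**Limited price discrimination.** Bergemann, Castro and Weintraub [6] compare a uniform price with third-degree price discrimination. Jin and Li [7] restrict a seller facing budget-constrained buyers to $L$ prices. They determine the worst-case revenue ratio for $L\le2$ and show that it is $1+\Theta(1/L)$ in general. Gallego and Berbeglia [8] cluster customer types in multi-product pricing, with guarantees that depend on the spread of optimal prices within a cluster. We know of no earlier tight bounds on the number of shared payment schedules in budgeted procurement.

**Quantization.** Bergemann, Shen, Xu and Yeh [9] connect finite menus with vector quantization. For finite scales, we borrow the exponential-moment converse and the random codebook of rate–distortion theory [10], and the standard method of counting monotone functions on a grid. The truncated equal-revenue distribution and its dual random price appear in minimax-regret pricing [11].

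## 2 Model and Problem Formulation

### 2.1 System Model

There are $n$ workers and a budget $B>0$. Worker $i$ privately knows her quality $s_i\ge0$ and cost $c_i\ge0$, where $\mathbb E s_i<\infty$. The pairs $(s_i,c_i)$ are independent across workers, and the requester knows their distributions. A worker's quality and cost may be correlated. The market is *$\theta$-large* if $c_i\le\theta B$ almost surely for all $i$. Bounded costs and $B=\Theta(n)$ give $\theta=O(1/n)$.

**Pricing with $k$ schedules.** A *schedule* is a nondecreasing function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A *pricing* $p=(p_i)$ assigns a schedule to each worker in advance. It is a *$k$-pricing* if it uses at most $k$ distinct schedules. Common pricing is the case $k=1$, and personalized pricing is the case $k=n$.

**Worker behavior.** Workers arrive in a fixed order $\sigma$. As in [1], a worker is turned away if the remaining budget is below her largest possible payment. Otherwise she takes the task exactly when $p_i(s_i)\ge c_i$, and is paid $p_i(s_i)$. If $x_i$ indicates that she is hired, the expected utility is
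$$U_\sigma(B;p)=\mathbb E\sum_i s_ix_i .$$

### 2.2 Problem Formulation

The benchmark is optimal personalized pricing under its best arrival order:
$$\mathrm{OPP}(B)=\sup_{p,\sigma}U_\sigma(B;p).$$
We seek a $k$-pricing that approaches it under every order. Our negative results do not exploit this asymmetry. They also hold when both sides face the same fixed order.

## 3 Main Results

### 3.1 Price of Partial Agnosticism and Power of Grading

**$(\delta,\gamma)$-Approximation.** We use the two-parameter guarantee of [1].

**Definition 1.** A pricing $q$ is *$(\delta,\gamma)$-approximate* if $U_\sigma(\gamma B;q)\ge\delta\cdot\mathrm{OPP}(B)$ for every order $\sigma$.

**Price of Partial Agnosticism.** For $0\le\kappa<1\le\gamma$, put
$$\delta(\kappa,\gamma)=\gamma-(\gamma-\kappa)\exp\Big(-\frac{1-\kappa}{\gamma-\kappa}\Big).$$
In particular, $\delta(\kappa,1)=1-(1-\kappa)/e$.

**Theorem 1 (Price of Partial Agnosticism).** *Let $\gamma\ge1$.*

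*(i) For $2\le k<n$, every $\theta$-large market with $n$ workers has a $k$-pricing that is $(\delta(k/n,\gamma)-7\theta^{1/3},\gamma)$-approximate.*

*(ii) For each fixed $\kappa\in[0,1)$, there are $O(1/n)$-large markets with $n\to\infty$ workers such that, if $k\le\kappa n+o(n)$, every $k$-pricing $q$ and every order $\sigma$ satisfy*
$$U_\sigma(\gamma B;q)\le(\delta(\kappa,\gamma)+o(1))\,\mathrm{OPP}(B).$$

At equal budget, the guarantee is linear in the number of schedules. Two schedules guarantee about 63% of the optimum, while a guarantee of 90% requires about $0.73n$. Also, $\delta(0,\gamma)=\gamma(1-e^{-1/\gamma})<1$. Hence no budget factor chosen independently of the market lets $o(n)$ schedules match personalization.

The pricing in (i) is simple. It gives individual schedules to at most $k-2$ workers, and divides the rest between two capped linear bonuses. Part (ii) says that no way of grouping similar workers has a better guarantee.

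The proof of (ii) uses workers whose qualities occupy narrow, disjoint intervals. Within each interval, cost rises steeply with quality. An individual schedule can follow this rise and pay the exact cost. A shared schedule is nondecreasing, so it must divide one rise among all the workers who use it. We choose the cost distribution so that no division gains more than spending the whole rise on one worker.

**Power of Grading.** That construction measures quality very finely. In practice, quality is often recorded as one of finitely many grades. A *scale* is a nonempty finite set $S\subset(0,\infty)$.

**Definition 2.** The *loss* $\ell_S(k)$ is the infimum of the numbers $\varepsilon\ge0$ with the following property. For some $\theta>0$, every $\theta$-large market with qualities in $S\cup\{0\}$ has a $(1-\varepsilon,1)$-approximate $k$-pricing. We write $k_S(\varepsilon)$ for the least $k$ with $\ell_S(k)\le\varepsilon$.

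For $j\in\mathbb Z$, let $m_j$ be the number of grades in the *octave* $[2^j,2^{j+1})$. Define
$$Q_N(S)=\prod_j\binom{m_j+N}{N},\qquad N_S(k)=\min\{N\ge1:Q_N(S)\ge k\}.$$

**Theorem 2 (Power of Grading).** *For every scale $S$ and every $k\ge1$,*
$$\frac1{20000\,N_S(k)}\le\ell_S(k)\le\frac7{N_S(k)}.$$

We have not optimized the constants. The theorem says that, up to a constant factor, only the number of grades in each octave matters. The next theorem identifies the exact loss below which the scale starts to matter.

**Theorem 3 (Threshold at $1/e$).** *Every scale has $k_S(1/e)\le2$. For each $\varepsilon\in(0,1/e)$ there is $\zeta>0$ such that every scale satisfies*
$$Q_1(S)^{\zeta}\le k_S(\varepsilon)\le2\,Q_1(S)^{\lceil2/\varepsilon\rceil}.$$

The upper bounds that involve $Q_N$ come from rounding personalized schedules. The lower bounds combine two ways in which workers can differ. They can have different costs at the same grade, or their costs can rise at different grades. We measure both effects by one quantity, called hardness, which adds up along the scale.

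### 3.2 Grading Scale and Number of Schedules

**Quality-equivalent regime.** In this regime of [1], all submissions have the same quality, so a schedule is a single wage. We recover the familiar rate.

**Proposition 1.** *If $|S|=1$, then $\ell_S(k)=\Theta(1/k)$.*

**Counting regime.** In the experiment of [1], quality is the number of corrected typos. For such tasks, the number of schedules needed grows faster than any polynomial in the size of the task.

**Proposition 2.** *Let $S=\{1,\dots,m\}$. Uniformly for $1/m\le\varepsilon\le1/3$,*
$$\ln k_S(\varepsilon)=\Theta\big(\varepsilon^{-1}\ln^2(2+\varepsilon m)\big).$$
*For each fixed $\varepsilon\in(0,1/e)$, we have $k_S(\varepsilon)=m^{\Theta(\log m)}$ as $m\to\infty$.*

**Worst-case regime.** Let $\ell_m(k)=\sup_{|S|=m}\ell_S(k)$.

**Proposition 3.** *Uniformly in $m$ and $k$, we have $\ell_m(k)=\Theta(k^{-1/m})$. If $m\to\infty$, $k\ge2$, and $k^{1/m}$ tends either to $1$ or to $\infty$, then*
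$$\ell_m(k)=(1+o(1))\,\frac{k^{-1/m}}{e}.$$

When $m$ and $k^{1/m}$ are large, halving the loss therefore takes about one more bit of information about each worker for every grade.

## 4 Conclusion

In large markets with additive utility, two schedules secure a $1-1/e$ fraction of the personalized optimum. A better constant guarantee takes linearly many schedules if quality is unrestricted, and a power of $Q_1(S)$ on a scale $S$. This supports the preference for simple pricing in [1], since moderate personalization does not improve the worst case on rich scales. Particular markets may gain much more from a few groups, and we report no experiments on this.

**Intermediate rates.** Proposition 3 gives the sharp constant at both ends. We have not determined it when $k^{1/m}$ tends to a limit in $(1,\infty)$.

**Small markets.** Our positive results use concentration of the total payment. They leave open how many schedules are needed when one worker can consume a constant share of the budget.

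# Appendix

## A Proof of Main Results

### A.1 Proof of Theorems

The lemmas stated here are proved in Section A.2. Write $z^+=\max\{z,0\}$. A nonnegative nondecreasing function on a finite set is always extended to a schedule as a step function.

**Tools for the positive results.** For $\lambda>0$ and a schedule $q$, define the *profit*
$$\pi_i^\lambda(q)=\mathbb E\big[(s_i-\lambda q(s_i))\mathbf 1[q(s_i)\ge c_i]\big].$$

**Lemma 1 (From profit to utility).** *Let the market be $\theta$-large, and let $B'\ge B$ and $A\ge0$. Let $\mathcal F$ be a family of pricings that contains the zero pricing, with all $\mathbb E p_i(s_i)$ finite. Suppose that for each $\lambda>0$, some $p\in\mathcal F$ has*
$$\sum_i\pi_i^\lambda(p_i)\ge A-\lambda B'.$$
*Then there are $p,p'\in\mathcal F$ and a pricing $q$, with each $q_i$ equal to $\min\{p_i,\theta B\}$ or $\min\{p_i',\theta B\}$, such that $U_\sigma(B';q)\ge(1-4\theta^{1/3})A$ for every $\sigma$.*

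Fix a pricing $p^*$ and an order whose utility $U^*$ at budget $B$ is at least $(1-\theta)\mathrm{OPP}(B)$. Let $x_i$ be the resulting hiring indicators, and put
$$U_i=\mathbb E[s_ix_i],\qquad B_i=\mathbb E[p_i^*(s_i)x_i],\qquad y_i(s)=\min\{\lambda p_i^*(s),s\}.$$
Then $\sum_iU_i=U^*$, $\sum_iB_i\le B$, and $y_i$ is nondecreasing. If $y_i(s_i)\le\lambda q(s_i)\le s_i$ almost surely, then
$$\pi_i^\lambda(q)\ge U_i-\lambda B_i-\mathbb E\big[x_i(\lambda q(s_i)-y_i(s_i))\big].\tag{1}$$
To see this, compare the integrands. If $x_i=1$ and $\lambda p_i^*(s_i)\le s_i$, then $q(s_i)\ge p_i^*(s_i)\ge c_i$ and they are equal. Otherwise the left one is nonnegative and the right one is nonpositive.

**Tools for the negative results.** Payments never exceed the budget, so every pricing $q$ satisfies
$$U_\sigma(B';q)\le B'+\sum_i\mathbb E\big[(s_i-q_i(s_i))^+\mathbf 1[q_i(s_i)\ge c_i]\big].\tag{2}$$

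Call a market *ordered* if $c_i=\psi_i(s_i)$ for some schedules $\psi_i$, and $B=\sum_i\mathbb Ec_i$. Put $W=\sum_i\mathbb Es_i$. The pricing $\psi$ has total profit $W-\lambda B$. If the market is also $\theta$-large, Lemma 1 with $\mathcal F=\{0,\psi\}$ gives
$$\mathrm{OPP}(B)\ge(1-4\theta^{1/3})W,\tag{3}$$
and one pricing achieves this bound in every order.

For $0<a<b\le1$, call a random variable $v\in[a,b]$ *flat on $[a,b]$* if $y\Pr[v\ge y]\le a$ for all $y$. Its *gap* is $\Delta=\mathbb Ev-a$.

**Lemma 2 (Sharing one schedule).** *Let $v$ be flat on $[a,b]$ with gap $\Delta$, and let $z_0\ge z_1\ge\dots\ge z_M$ be real numbers. There are $g_1,\dots,g_M\ge0$ with $\sum_lg_l\le\Delta$ such that every random variable $X\in[z_l,z_{l-1}]$, however it depends on $v$, satisfies*
$$\mathbb E\big[X^+\mathbf 1[X\le v]\big]\le a+g_l.$$

**Proof of Theorem 1.** Given $\kappa$, put
$$t=\frac{1-\kappa}{\gamma-\kappa}\in(0,1],\qquad a=e^{-t}.$$

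*(i).* We may assume $7\theta^{1/3}<1$. If $n\theta\le1$, the constant schedule $\theta B$ hires everyone. So assume $1/n<\theta$, and set $\kappa=(k-4)^+/n$.

We first choose whom to personalize. Minimize $\sum_iz_i$ over $z\in[0,1]^n$ subject to
$$\sum_iU_iz_i\ge\kappa\sum_iU_i,\qquad\sum_iB_iz_i\ge\kappa\sum_iB_i.$$
The minimum is at most $\kappa n$, and an optimal vertex has at most two fractional coordinates. Let $T$ be its support, which is empty if $\kappa=0$. Then $|T|\le k-2$, and $T$ holds at least a $\kappa$ share of both sums.

Fix $\lambda>0$. Give each $i\in T$ the schedule $y_i/\lambda$. By (1), its profit is at least $U_i-\lambda B_i$. Give all other workers the linear schedule $(1-X)s/\lambda$, where $X$ has density $1/(tx)$ on $[a,1]$. Put $d=(1-a)/t\le1$. At a profile $(s,c)$ with $s>0$, the profit averaged over $X$ is
$$s\,\mathbb E\big[X\mathbf 1[X\le1-\lambda c/s]\big]=(ds-\lambda c/t)^+.$$
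The right side also gives the profit when $s=0$. Since $c_ix_i\le p_i^*(s_i)x_i$, each $i\notin T$ has average profit at least $dU_i-\lambda B_i/t$.

As $d\le1\le1/t$, the choice of $T$ shows that some value of $X$ gives total profit at least
$$\big(\kappa+(1-\kappa)d\big)U^*-\lambda\Big(\kappa+\frac{1-\kappa}{t}\Big)B=\delta(\kappa,\gamma)U^*-\lambda\gamma B.$$
Apply Lemma 1 with $B'=\gamma B$ to the pricings that have finite expected payments and use one linear schedule outside $T$. The resulting pricing has at most $|T|+2\le k$ schedules. Its utility is at least $(1-4\theta^{1/3})(1-\theta)\delta(\kappa,\gamma)\mathrm{OPP}(B)$.

Finally, $\delta\le1$ and $\partial\delta/\partial\kappa=te^{-t}\le1/e$. Thus $\delta(\kappa,\gamma)\ge\delta(k/n,\gamma)-4\theta/e$, and the three errors sum to at most $7\theta^{1/3}$.

*(ii).* Let $v_1,\dots,v_n\in[a,1]$ be independent, with $\Pr[v_i\ge y]=a/y$ for $y\in[a,1]$. Each is flat with gap $at$. Set
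$$c_i=1-v_i,\qquad s_i=1+\frac{i-1+c_i}{n^2},\qquad B=n(1-a-at).$$
This market is ordered and $O(1/n)$-large. By (3), $\mathrm{OPP}(B)\ge(1-o(1))n$.

For a schedule $f$, put $z_i=1-f(1+i/n^2)$ and $X_i=1-f(s_i)$. Then $z_i\le X_i\le z_{i-1}$. Since $s_i\le1+1/n$,
$$(s_i-f(s_i))^+\mathbf 1[f(s_i)\ge c_i]\le\frac1n+X_i^+\mathbf 1[X_i\le v_i].$$
By Lemma 2, the expectation is at most $1/n+a+g_i(f)$, where $g_i(f)\ge0$ and $\sum_ig_i(f)\le at$. Sum over the schedules of a $k$-pricing $q$ and use (2):
$$U_\sigma(\gamma B;q)\le\gamma n(1-a-at)+1+na+kat.$$
For $k\le\kappa n+o(n)$, the right side divided by $n$ is at most
$$\gamma-a\big(\gamma-1+(\gamma-\kappa)t\big)+o(1)=\delta(\kappa,\gamma)+o(1).\qquad\square$$

Replacing $v_i$ by $\min\{v_i,1-\eta\}$ for small $\eta>0$, and keeping $B=\sum_i\mathbb Ec_i$, makes $s_i/c_i$ bounded as in [1]. This raises the last bound by at most $\gamma\eta$.

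**Proof of Theorem 2.** *Upper bound.* We first show that
$$\ell_S(2Q_N)\le2/N\qquad(N\ge2).\tag{4}$$
Fix $\lambda$. For each grade $s$ in octave $j$, round $y_i(s)$ up to a multiple $\hat y_i(s)$ of $2^{j+1}/N$. The error is at most $2s/N$. The grid of a higher octave is contained in that of a lower one, so $\hat y_i$ is nondecreasing. On octave $j$ it is a nondecreasing sequence of length $m_j$ with $N+1$ possible values. Hence there are at most $Q_N$ possible functions $\hat y_i$.

Put $q_i(s)=\min\{\hat y_i(s),s\}/\lambda$ and $q_i(0)=0$. By (1), the total profit is at least $(1-2/N)U^*-\lambda B$. Lemma 1, applied to the family of $Q_N$-pricings, proves (4).

Now let $N=N_S(k)$. The bound is trivial for $N\le7$. Otherwise put $N'=\lfloor N/2\rfloor-1$. The identity $\binom{m+N}{N}=\prod_{i=1}^m(N+i)/i$ shows that $Q_N/(N+1)$ is nondecreasing in $N$. Therefore $k>Q_{N-1}\ge2Q_{N'}$, and (4) gives
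$$\ell_S(k)\le\frac4{N-3}\le\frac7N.$$

*Lower bound.* We build markets from pieces that we call cells. A *cell* of ratio $\rho\ge1$ consists of:

- a base $\beta>0$ and a set of grades $C\subseteq S\cap[\beta,\rho\beta]$;
- a window $[a,b]\subset(0,1)$;
- a finite list $\Omega$ of *patterns*.

A pattern is a distribution of $(s,v)\in C\times[a,b]$ under which $v$ is a nonincreasing function of $s$. It describes a worker with quality $s$ and cost $\beta(1-v)$. For a schedule $f$, put $X=1-f(s)/\beta$, and define the *regret* on pattern $\omega$ by
$$r(\omega,f)=\mathbb E_\omega\big[v-X^+\mathbf 1[X\le v]\big]\in[0,1].$$
The cell has *hardness $h$ at level $D>0$* if there is $\tau>0$ such that, for every schedule $f$,
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{\tau(D-r(\omega,f))}\le e^{-h}.\tag{5}$$
A sequence of cells is *stacked* if their grade sets are disjoint and in increasing order, and their cost ranges $[\beta(1-b),\beta(1-a)]$ are in increasing order, sharing at most endpoints.

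**Lemma 3 (Hardness adds up).** *Suppose that stacked cells of ratio $\rho$ have hardnesses $h_j$ at a common level $D$. If $\ln k\le\sum_jh_j$, then $\ell_S(k)\ge D/\rho$.*

**Lemma 4 (Three kinds of cell).** *Fix a base, a nonempty set of grades and a window $[a,b]$. Patterns can be chosen to give each of the following hardnesses at level $D$.*

*(a) Any $h$ with $e^{-h}>e\big(\frac{D}{b-a}+e^{-a/D}\big)$.*

*(b) $h=2(\Delta-D)^2$, if a uniformly random entry of some finite list is flat on $[a,b]$ with gap $\Delta>D$.*

*(c) $h=(1-D/\Delta)\ln M-\ln2$, if some variable with at most $L$ values is flat on $[a,b]$ with gap $\Delta>D$, and the cell has at least $ML$ grades for an integer $M\ge2$.*

Let $N=N_S(k)$ and $D=10^{-4}/N$. In each nonempty octave $j$, use base $2^j$ and ratio $2$. Divide $[1/2,3/4]$ into equal windows, one per cell, and give higher windows to lower grades. The costs in this octave lie in $[2^{j-2},2^{j-1}]$, so the cells of all octaves together are stacked. Writing $m=m_j$, we now obtain total hardness at least $\ln\binom{m+N}{N}$ from octave $j$.

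If $m\le160N$, use $m$ single-grade cells of kind (a), with width $w=1/(4m)$. Since $e^{-a/D}\le D/a\le2D<D/w$, each has hardness
$$\ln\frac{w}{2eD}=\ln\frac{10^4N}{8em}\ge\ln\frac{161eN}{m}\ge\ln\frac{e(m+N)}m.$$
This suffices because $\binom{m+N}{m}\le(e(m+N)/m)^m$.

If $m>160N$, use $4N$ cells of kind (c), with $L=2$ and $M=\lfloor m/(8N)\rfloor\ge20$. In a window $[a,b]$, let $v=b$ with probability $a/b$, and $v=a$ otherwise. This variable is flat, with gap $(b-a)a/b\ge1/(24N)\ge4D$. The total hardness is at least
$$N\ln\frac{M^3}{16}\ge N\ln\big(e(8M+9)\big)\ge N\ln\frac{e(m+N)}N\ge\ln\binom{m+N}{N}.$$

Summing over octaves gives hardness at least $\ln Q_N\ge\ln k$. Lemma 3 yields $\ell_S(k)\ge D/2$. $\square$

**Proof of Theorem 3.** The case $\kappa=0$, $\gamma=1$ in the proof of Theorem 1(i) gives $\ell_S(2)\le1/e$. The upper bound on $k_S(\varepsilon)$ follows from (4) and $Q_N\le Q_1^N$.

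For the lower bound, let $a=1/e$ and $v=\min\{b,aL/I\}$, where $I$ is uniform on $\{1,\dots,L\}$. This variable is flat on $[a,b]$. As $b\to1$ and $L\to\infty$, its gap tends to
$$\int_0^1\min\{1,a/u\}\,du-a=1/e.$$
So we can fix $b<1$, $L$, $D$ and an integer $J\ge1$, depending only on $\varepsilon$, such that $\Delta>D>2^{1/J}\varepsilon$. Also fix an integer $\nu$ with $2^{\nu-1}(1-b)\ge1$.

Some residue class of $j$ modulo $\nu$ carries at least a $1/\nu$ share of $\ln Q_1=\sum_j\ln(1+m_j)$. Split each nonempty octave in this class into $J$ intervals of the form $[\beta,2^{1/J}\beta)$. Choose one with at least $m_j/J$ grades, and make it a cell with window $[a,b]$. Consecutive bases differ by a factor of at least $2^{\nu-1}$, so the cells are stacked.

For large $m_j$, use Lemma 4(c) with $M=\lfloor m_j/(JL)\rfloor$. For the remaining values of $m_j$, which are bounded in terms of $\varepsilon$, use Lemma 4(b). Each cell then has hardness at least $\zeta'\ln(1+m_j)$, where $\zeta'>0$ depends only on $\varepsilon$. By Lemma 3, every $k\le Q_1^{\zeta'/\nu}$ has $\ell_S(k)\ge2^{-1/J}D>\varepsilon$. $\square$

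### A.2 Proof of Lemmas

**Proof of Lemma 1.** Put $\eta=\theta^{1/3}$. We may assume $\eta<1/4$ and $A>0$. Let $V(p)$ and $P(p)$ be the expected utility and payment of $p$ when nobody is turned away. The total profit is $V(p)-\lambda P(p)$.

For $y\ge0$, let $F(y)$ be the supremum of the mean of $V$ over finite mixtures from $\mathcal F$ with mean payment at most $y$. This function is nonnegative, bounded, nondecreasing and concave. If $\lambda_0\ge0$ is a supergradient at $B'$, then
$$V(p)-\lambda_0P(p)\le F(B')-\lambda_0B'\qquad(p\in\mathcal F).$$
The hypothesis now gives $F(B')\ge A$. Take $\lambda=\lambda_0$ if $\lambda_0>0$, and let $\lambda\downarrow0$ otherwise.

By concavity, some finite mixture has payment at most $(1-\eta)B'$ and utility at least $(1-2\eta)A$. Optimizing its weights is a linear program with two constraints besides nonnegativity. So we may assume that it mixes only two pricings $p,p'$.

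Independently give each worker $p_i$ or $p_i'$ with these weights, capped at $\theta B$. The cap does not change whether she accepts. Let $\phi_i$ indicate acceptance, and let $Y_i\in[0,\theta B]$ be the payment she would receive if not turned away. The sum $\sum_{j\ne i}Y_j$ is independent of $s_i\phi_i$. It has mean at most $(1-\eta)B'$ and variance at most $\theta B'^2$. By Chebyshev's inequality, the event
$$E_i=\Big\{\sum_{j\ne i}Y_j\le(1-\theta)B'\Big\}$$
fails with probability at most $\theta/(\eta-\theta)^2\le2\eta$.

On $E_i$, worker $i$ is not turned away in any order. Thus $\sum_is_i\phi_i\mathbf 1[E_i]$ bounds the realized utility from below in all orders at once. Its expectation is at least $(1-2\eta)^2A\ge(1-4\eta)A$. Fix an assignment of schedules that achieves this expectation. $\square$

**Proof of Lemma 2.** Put $\bar z_l=\max\{z_l,a\}$ and $G_l=\mathbb E(v-\bar z_l)^+$. Then $0\le G_0\le\dots\le G_M\le\Delta$. Take $g_l=G_l-G_{l-1}$. If $z_l\le X\le z_{l-1}$, then since $v\ge a$,
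$$X^+\mathbf 1[X\le v]\le\min\{v,\bar z_{l-1}\}\mathbf 1[v\ge\bar z_l]=\bar z_l\mathbf 1[v\ge\bar z_l]+(v-\bar z_l)^+-(v-\bar z_{l-1})^+.$$
Take expectations and use flatness. $\square$

**Proof of Lemma 3.** Let $\tau_j$ witness (5) for cell $j$. Put $\tau=\sum_j\tau_j$ and $Z=\sum_j\tau_j/\beta_j$. A *type* is a tuple $\omega=(\omega_j)\in\prod_j\Omega_j$. A worker of this type draws cell $j$ with probability $\tau_j/(Z\beta_j)$, and then draws her profile from $\omega_j$.

Take equally many workers of every type, and set $B=\sum_i\mathbb Ec_i$. The market is ordered because the cells are stacked. It is $O(1/n)$-large as the number of copies grows, and $W\le n\rho\tau/Z$.

For a fixed cost $c$ and payment $y$, the quantity $s-c-(s-y)^+\mathbf 1[y\ge c]$ is nondecreasing in $s$. Lowering $s$ to the base of its cell shows that a worker of type $\omega$ with schedule $f$ satisfies
$$\mathbb E\big[s-c-(s-f(s))^+\mathbf 1[f(s)\ge c]\big]\ge\frac{R(\omega,f)}Z,\qquad R(\omega,f)=\sum_j\tau_jr(\omega_j,f).$$

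Let $f_1,\dots,f_k$ be the schedules of a $k$-pricing $q$. A uniformly random type has independent coordinates. Jensen's inequality and (5) give
$$\exp\Big(\tau D-\mathbb E\min_lR(\omega,f_l)\Big)\le\sum_{l=1}^k\mathbb E\,e^{\tau D-R(\omega,f_l)}\le ke^{-\sum_jh_j}\le1.$$
However the schedules are assigned, the average of $R$ over workers is therefore at least $\tau D$. By (2) and $B=\sum_i\mathbb Ec_i$,
$$U_\sigma(B;q)\le W-n\tau D/Z\le(1-D/\rho)W.$$
Compare this with (3) and let $n\to\infty$. $\square$

**Proof of Lemma 4.** In (a) and (b), all patterns use one common grade, so $X$ is a constant for each schedule.

*(a).* Put $w=b-a$. The patterns are the point masses at $v=a+iw/L$ for $0\le i<L$. Those with $v<X$ have regret at least $a$. The others have nonnegative regrets spaced $w/L$ apart. Hence the average of $e^{-r/D}$ is at most
$$e^{-a/D}+\frac1L\sum_{i\ge0}e^{-iw/(LD)}\le e^{-a/D}+\frac1L+\frac Dw.$$
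Take $\tau=1/D$ and $L$ large.

*(b).* The patterns are the point masses at the entries of the list. By flatness, the average regret is at least $\mathbb Ev-a=\Delta$. Hoeffding's lemma bounds the left side of (5) by $\exp(-\tau(\Delta-D)+\tau^2/8)$. Take $\tau=4(\Delta-D)$.

*(c).* Form $M$ consecutive blocks of $L$ grades. In pattern $l$, the variable $v$ has the given flat distribution, and its values are placed in decreasing order on distinct grades of block $l$. For any schedule, $X$ is nonincreasing along the grades. By Lemma 2, pattern $l$ has regret at least $\Delta-g_l$, where $g_l\ge0$ and $\sum_lg_l\le\Delta$.

Take $\tau=(\ln M)/\Delta$. Convexity gives $e^{\tau g_l}\le1+(M-1)g_l/\Delta$, so the average of $e^{\tau g_l}$ is at most $2$. The left side of (5) is thus at most $2M^{D/\Delta-1}$. $\square$

### A.3 Proof of Propositions

**Proof of Proposition 1.** Here $Q_N=N+1$ and $N_S(k)=\max\{1,k-1\}$. Apply Theorem 2. $\square$

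**Proof of Proposition 2.** For integers $1\le x\le y$, we have $\ln\binom{x+y}{x}=\Theta(x\ln(1+y/x))$. Every nonempty octave except possibly the last has $m_j=2^j$.

Let $1\le N\le2m$. The octaves with $2^j\le N$ contribute $O(N)$ in total to $\ln Q_N$. Each full octave with $2^j>N$ contributes $\Theta(N\ln(1+2^j/N))$, and the last octave contributes no more than it would if full. Some octave has at least $m/4$ grades and contributes $\Omega(N)$. Together these give
$$\ln Q_N=\Theta\big(N\ln^2(2+m/N)\big).$$

The upper bound follows from (4) with $N=\lceil2/\varepsilon\rceil$. If $\varepsilon\le1/40000$, Theorem 2 gives $k_S(\varepsilon)>Q_N$ for $N=\lfloor1/(40000\varepsilon)\rfloor$. If $1/40000<\varepsilon\le1/3$, use $k_S(\varepsilon)\ge k_S(1/3)$ and Theorem 3. The last assertion follows from Theorem 3 and $\ln Q_1=\Theta(\ln^2m)$. $\square$

**Proof of Proposition 3.** Put $K=k^{1/m}$. Every scale with $m$ grades has $Q_N\le(N+1)^m$, with equality when the grades lie in distinct octaves. So Theorem 2 gives $\ell_m(k)=\Theta(1/K)$. In the case of equality, $Q_1=2^m$, so Theorem 3 gives $\ell_m(k)\to1/e$ when $K\to1$ and $k\ge2$. It remains to treat $m,K\to\infty$. Fix $\eta\in(0,1/3)$.

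*Lower bound.* Take the grades $\eta^{-j}$ for $1\le j\le m$. Make each a cell of ratio $1$ with window $[\eta,1-\eta]$. These cells are stacked. For $D=(1-3\eta)/(eK)$ and large $K$,
$$e\Big(\frac D{1-2\eta}+e^{-\eta/D}\Big)<\frac1K.$$
By Lemma 4(a), each cell has hardness $\ln K$. Lemma 3 gives $\ell_m(k)\ge D$.

*Upper bound.* Fix a scale $S$ with $m$ grades, a market and $\lambda>0$. For $z\in[-\eta,1]^S$, define a schedule by $q_z(0)=0$ and
$$\lambda q_z(s)=\min_{s'\in S,\ s'\ge s}s'(1-z_{s'}^+)\qquad(s\in S).$$
Since $\lambda q_z(s)\le s$, its profit is nonnegative. Workers with $U_i=0$ may therefore receive any $q_z$. For a worker with $U_i>0$, put
$$v_s=1-y_i(s)/s\in[0,1],\qquad w_s=\mathbb E\big[s_ix_i\mathbf 1[s_i=s]\big]/U_i .$$
The weights $w_s$ sum to $1$. If $z\le v$ coordinatewise, monotonicity of $y_i$ gives
$$0\le\lambda q_z(s)-y_i(s)\le s(v_s-z_s).$$
By (1),
$$\pi_i^\lambda(q_z)\ge\big(1-\langle w,v-z\rangle\big)U_i-\lambda B_i.\tag{6}$$

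Set $D=(1+\eta)^3/(eK)$. Call $z$ *good* for this worker if $v-z\in[0,\eta]^m$ and $\langle w,v-z\rangle\le D$. All good points lie in $[-\eta,1]^m$. To estimate their volume, let
$$E=\Big\{u\in[0,\eta]^m:\sum_su_s\le mD\Big\}.$$
By averaging, each $u\in E$ has a cyclic shift whose inner product with $w$ is at most $D$. Hence the good points have volume at least $\operatorname{vol}(E)/m$.

Reducing coordinates modulo $\eta$ shows that the simplex $\{u\ge0:\sum_su_s\le mD\}$ is covered by $\binom{m+\lfloor mD/\eta\rfloor}{m}$ translates of $E$. This number is $e^{o(m)}$ because $D\to0$. The simplex has volume $(mD)^m/m!=(eD)^me^{-o(m)}$. So a uniform point of $[-\eta,1]^m$ is good with probability at least
$$e^{-o(m)}\Big(\frac{eD}{1+\eta}\Big)^m=\frac{e^{-o(m)}(1+\eta)^{2m}}k.$$

Draw $\lfloor k/4\rfloor$ such points independently. The probability that none is good is $o(1)$, uniformly in $v$ and $w$. Add the grid $\{0,1/L,\dots,(L-1)/L\}^m$ with $L=\lfloor K/2\rfloor$. The grid has at most $k/4$ points, and it always contains some $z\le v$ with $\langle w,v-z\rangle\le1/L$.

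Assign each worker the point $z\le v$ of this collection that minimizes $\langle w,v-z\rangle$. The minimum has expectation at most $D+o(1)/L=(1+o(1))D$. By (6), some draw gives a pricing with at most $k/2$ schedules and total profit at least
$$\big(1-(1+o(1))D\big)U^*-\lambda B.$$
The error term does not depend on $S$, the market or $\lambda$. Lemma 1 gives $\ell_m(k)\le(1+o(1))D$. Letting $\eta\downarrow0$ in both bounds completes the proof. $\square$
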